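# A Short Convergence Proof for Partial-Update MACE with Quadratic Costs and a Small Proximal Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-update multi-agent consensus equilibrium (MACE) distributes a tomographic reconstruction over many nodes, each of which performs one pass of coordinate descent per iteration. Sridhar, Wang, Buzzard, and Bouman showed that, for strictly convex quadratic local costs and a sufficiently small proximal parameter, the method converges to the exact solution. Their proof uses first-order expansions of the iteration matrix, its eigenvalues, and its eigenvectors. In this paper, we give a short proof that needs no expansion. On an eigenvector with nonzero eigenvalue, one pass of coordinate descent acts as an exact resolvent, and this reduces the theorem to the triangle inequality. We also correct the printed eigenvalue range $(0,1)$ to the open unit disk, which is the conclusion drawn in the original proof. Finally, a separate argument gives an explicit bound on the proximal parameter that ensures convergence for strongly convex local costs with Lipschitz gradients.

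*Index Terms:* CT reconstruction, MACE, partial updates, coordinate descent, Douglas–Rachford splitting.

## I. INTRODUCTION

Model-based reconstruction in computed tomography (CT) leads to optimization problems whose system matrix may not fit on one machine. Sridhar et al. [1] address this with the consensus equilibrium framework of [2]. Each node receives a subset of the views and evaluates the proximal map of its own cost, and an outer loop reconciles the results. Since exact proximal maps are expensive, each is replaced by a *partial update*: one pass of iterative coordinate descent (ICD), started from the node's previous output. The main convergence result of [1], Theorem II.2, says that this shortcut still reaches the exact solution when the local costs are strictly convex quadratics and the proximal parameter $\sigma$ is small.

The outer loop is a relaxed Douglas–Rachford iteration [3], and analyses of its inexact versions are of two broad kinds. The first prescribes the accuracy of the inner solver, for example by requiring summable errors [4]. The second fixes the amount of inner work, as partial updates do.

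For example, Bredies and Sun [5] allow a fixed number of steps of a symmetric linear solver, and Allen et al. [6] replace the MACE costs by majorizing surrogates. However, a forward ICD pass is a nonsymmetric Gauss–Seidel step. Alternatively, Liu et al. [7] allow a sufficiently large fixed number of cyclic passes within a primal-dual method. More recently, Maharramov [8] proved convergence of a warm-started Douglas–Rachford method when the inner contraction factor is small relative to the outer contraction gap. For one ICD pass, both quantities are in general of order $\sigma^2$, so decreasing $\sigma$ does not by itself enforce such a condition.

The only earlier proof of the partial-update theorem that we know is the one in [1, Appendix B]. It truncates the iteration matrix at first order in $\sigma^2$ and computes the spectrum at $\sigma=0$. It then differentiates the eigenvalues and eigenvectors at the multiple eigenvalue $1$, taking their differentiability for granted. The sign of each eigenvalue derivative is found from a reduced eigenvalue problem on the consensus subspace. A further lemma and theorem identify the limit.

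In this paper, we keep the elementary computation at $\sigma=0$ and remove the perturbation analysis. Split the Hessian into triangular parts, $H=L+U$. On an eigenvector with eigenvalue $\lambda\neq0$, the old image is $1/\lambda$ times the new one, so the ICD pass is the exact resolvent of $L+U/\lambda$. For $\lambda$ near $1$, this matrix is near the positive definite matrix $H$. Its reflected resolvent therefore shortens vectors, which forces $|\lambda|<1$.

Both ingredients are classical. Substituting an eigenvector into a triangular splitting is standard in the study of Gauss–Seidel methods [9], and the norm inequality is the one behind Kellogg's lemma for alternating-direction methods [10]. Our contribution is to combine them for this problem. Section II states the theorem, and Appendix A contains its whole proof. Section III gives an extension on which that proof does not depend.

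## II. PARTIAL-UPDATE MACE USING QUADRATIC PRIORS

### A. Local Reconstruction Costs

Partition the views into subsets $J_1,\dots,J_N$. Node $i$ holds the cost

$$
f_i(x)=\sum_{j\in J_i}\frac12\|y_j-A_jx\|_{\Lambda_j}^2+\frac{\beta}{N}\,x^tBx,\qquad x\in\mathbb R^n. \tag{1}
$$

Here $y_j$, $A_j$, and $\Lambda_j$ are the data, system matrix, and nonnegative diagonal weight matrix of view $j$. The regularization weight $\beta$ is positive, and $B$ is positive definite. The maximum a posteriori (MAP) estimate $x^*$ is the unique minimizer of $\sum_i f_i$.

### B. Exact MACE Framework

For $\sigma>0$, the agent at node $i$ is the proximal map

$$
F_i(v)=\operatorname*{argmin}_{z\in\mathbb R^n}\left\{f_i(z)+\frac{\|z-v\|^2}{2\sigma^2}\right\}. \tag{2}
$$

Bold vectors denote stacks of $N$ images. The operator $\mathbf F$ applies $F_i$ to the $i$th image, and the orthogonal projection $G$ replaces every image by the average of the stack. The reflection

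$$
R=2G-I
$$

has eigenvalues in $\{1,-1\}$ and preserves the Euclidean norm of real and complex vectors. The exact MACE equation is

$$
(2\mathbf F-I)R\,\mathbf w^*=\mathbf w^*. \tag{3}
$$

### C. Convergence with Partial Updates

The partial update $z=\tilde F_i(v;x)$ starts at $x$ and minimizes the objective in (2) exactly over coordinates $1,\dots,n$ in turn. Just after step $s$, the first $s$ coordinates have their final values and the others have their initial values. So $z$ is characterized by

$$
z_s+\sigma^2\,\partial_sf_i(z_1,\dots,z_s,x_{s+1},\dots,x_n)=v_s,\qquad s=1,\dots,n. \tag{4}
$$

Let $\tilde{\mathbf F}$ be the stack of these maps, and fix a Mann parameter $\rho\in(0,1)$. One iteration of partial-update MACE takes $(\mathbf w,\mathbf X)$ to $(\mathbf w^+,\mathbf X^+)$, where

$$
\mathbf v=R\mathbf w,\qquad
\mathbf X^+=\tilde{\mathbf F}(\mathbf v;\mathbf X),\qquad
\mathbf w^+=(1-\rho)\mathbf w+\rho(2\mathbf X^+-\mathbf v). \tag{5}
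$$

**Theorem II.1** (Theorem II.2 of [1], with the eigenvalue range corrected). *Let the $f_i$ be given by (1), with $\beta>0$ and $B$ positive definite, and let $\rho\in(0,1)$. Then (5) is an affine map,*

$$
\begin{bmatrix}\mathbf w^+\\ \mathbf X^+\end{bmatrix}
=M_{\sigma^2}\begin{bmatrix}\mathbf w\\ \mathbf X\end{bmatrix}+\mathbf c,
\qquad M_{\sigma^2}\in\mathbb R^{2nN\times2nN},\quad \mathbf c\in\mathbb R^{2nN}.
$$

*For all sufficiently small $\sigma>0$, every complex eigenvalue of $M_{\sigma^2}$ has modulus less than $1$, and the iterates converge from every initial state to the same point $(\mathbf w^*,\mathbf X^*)$. The vector $\mathbf w^*$ solves (3), and $\mathbf X^*=G\mathbf w^*$ consists of $N$ copies of $x^*$.*

*Proof.* See Appendix A. ∎

The statement printed in [1] places the eigenvalues "in the range (0,1)", while its proof concludes that they have absolute value less than $1$. The latter must be the intended meaning. Indeed, $x_1$ does not occur in (4), so $M_{\sigma^2}$ always has a zero column, and hence the eigenvalue $0$.

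## III. PARTIAL-UPDATE MACE WITH STRONGLY CONVEX COSTS

In this section, we quantify how small $\sigma$ should be and allow costs that are not quadratic. Suppose that each $f_i$ is continuously differentiable, and that there are constants $m>0$ and $\ell\ge0$ such that, for all $i$, $x$, and $z$,

$$
\langle\nabla f_i(z)-\nabla f_i(x),\,z-x\rangle\ge m\|z-x\|^2, \tag{6}
$$

$$
\sum_{s=1}^n\big|\partial_sf_i(z_1,\dots,z_s,x_{s+1},\dots,x_n)-\partial_sf_i(z)\big|^2\le\ell^2\|z-x\|^2. \tag{7}
$$

Condition (6) is strong convexity. Condition (7) holds with $\ell=\kappa\sqrt n$ whenever the gradients are $\kappa$-Lipschitz.

**Theorem III.1.** *Let the $f_i$ be continuously differentiable and satisfy (6) and (7). If $\rho\in(0,1)$, $\sigma>0$, and*

$$
\sigma^2\ell^2<(1-\rho)\,m, \tag{8}
$$

*then the iterates of (5) converge from every initial state to the same point $(\mathbf w^*,\mathbf X^*)$. The vector $\mathbf w^*$ solves (3), and $\mathbf X^*$ consists of $N$ copies of the minimizer of $\sum_if_i$.*

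*Proof.* See Appendix B. ∎

The proof bounds the error of a pass by the length of its step, as in [7]. It then absorbs that error using strong convexity, as Han and Yuan do for the multi-block alternating direction method of multipliers [11].

For the costs (1), one may take $m=\lambda_{\min}(H)$ and $\ell=\|U\|$, where $H$ is the block diagonal matrix of local Hessians and $U$ is its strictly upper triangular part. Convergence of all orbits to one point implies $M_{\sigma^2}^k\to0$. Consequently, (8) is also an explicit sufficient condition for the conclusions of Theorem II.1.

## APPENDIX A

**Proof of Theorem II.1.** Put $\varepsilon=\sigma^2$. We have $\nabla f_i(x)=H_ix-b_i$, where $b_i$ is constant and

$$
H_i=\sum_{j\in J_i}A_j^t\Lambda_jA_j+\frac\beta N(B+B^t)
$$

is symmetric positive definite. Write $H=\operatorname{diag}(H_1,\dots,H_N)=L+U$, with $L$ lower triangular and $U$ strictly upper triangular. Stacking (4) gives

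$$
\mathbf v=\mathbf X^++\varepsilon\,(L\mathbf X^++U\mathbf X-\mathbf b). \tag{9}
$$

*The iteration matrix.* For $\varepsilon\ge0$, the triangular matrix $I+\varepsilon L$ has positive diagonal, so (9) can be solved for $\mathbf X^+$. Hence (5) is affine. Its linear part $M_\varepsilon$ is obtained by setting $\mathbf b=0$, and is continuous in $\varepsilon\ge0$. At $\varepsilon=0$ we have $\mathbf X^+=R\mathbf w$, so

$$
M_0=\begin{bmatrix}(1-\rho)I+\rho R&0\\ R&0\end{bmatrix}.
$$

The eigenvalues of $M_0$ lie in $\{0,\,1-2\rho,\,1\}$, and $|1-2\rho|<1$.

*The eigenvalues.* Suppose that, along some sequence $\varepsilon\downarrow0$, the matrix $M_\varepsilon$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. These eigenvalues are bounded, since $|\lambda|\le\|M_\varepsilon\|$. By continuity of $\det(\lambda I-M_\varepsilon)$, each of their limit points is an eigenvalue of $M_0$. Thus $\lambda\to1$, and

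$$
K:=L+U/\lambda\;\longrightarrow\;H .
$$

Fix a term of the sequence with $\|K-H\|<\lambda_{\min}(H)$. Then $\operatorname{Re}\langle\mathbf z,K\mathbf z\rangle>0$ for every complex $\mathbf z\ne0$.

Let $(\mathbf w,\mathbf X)$ be an eigenvector for $\lambda$, and put $\mathbf v=R\mathbf w$ and $\mathbf z=\lambda\mathbf X$. With $\mathbf b=0$, equations (9) and (5) become

$$
\mathbf v=\mathbf z+\varepsilon K\mathbf z,\qquad
\lambda\mathbf w=(1-\rho)\mathbf w+\rho\,(\mathbf z-\varepsilon K\mathbf z). \tag{10}
$$

Here $\mathbf z\ne0$, since otherwise $\mathbf X$, $\mathbf v$, and $\mathbf w$ would all vanish. Therefore

$$
\|\mathbf z-\varepsilon K\mathbf z\|<\|\mathbf z+\varepsilon K\mathbf z\|=\|\mathbf v\|=\|\mathbf w\|,
$$

because the squares of the first two norms differ by $4\varepsilon\operatorname{Re}\langle\mathbf z,K\mathbf z\rangle>0$. The triangle inequality in (10) now gives $|\lambda|\,\|\mathbf w\|<\|\mathbf w\|$, which contradicts $|\lambda|\ge1$.

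*The limit.* For all sufficiently small $\varepsilon>0$, the spectral radius of $M_\varepsilon$ is thus less than $1$. So (5) has a unique fixed point $(\mathbf w^*,\mathbf X^*)$, and every orbit converges to it. With $\mathbf v^*=R\mathbf w^*$, equation (9) reads

$$
\mathbf v^*=\mathbf X^*+\varepsilon\,(H\mathbf X^*-\mathbf b). \tag{11}
$$

This is the optimality condition for (2), so $\mathbf X^*=\mathbf F(\mathbf v^*)$. The last equation of (5) gives $\mathbf w^*=2\mathbf X^*-\mathbf v^*$, which is (3). It also gives $\mathbf X^*=\frac12(\mathbf w^*+\mathbf v^*)=G\mathbf w^*=G\mathbf v^*$, so all images in $\mathbf X^*$ equal one image $x$. Applying $G$ to (11) yields $\sum_i\nabla f_i(x)=0$, and hence $x=x^*$. ∎

## APPENDIX B

**Proof of Theorem III.1.** Put $\varepsilon=\sigma^2$, and let $\mathbf g(\mathbf X)$ be the stack of the gradients $\nabla f_i(X_i)$. Let $\mathbf X^*$ consist of $N$ copies of the minimizer of $\sum_if_i$, so that $G\mathbf g(\mathbf X^*)=0$. Define

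$$
\mathbf w^*=\mathbf X^*-\varepsilon\mathbf g(\mathbf X^*),\qquad
\mathbf v^*=\mathbf X^*+\varepsilon\mathbf g(\mathbf X^*).
$$

Then $\mathbf v^*=R\mathbf w^*$, $\mathbf X^*=\mathbf F(\mathbf v^*)$, and $\mathbf w^*=2\mathbf X^*-\mathbf v^*$. In particular, (3) holds.

Let $\mathbf w_k,\mathbf v_k,\mathbf X_k$ denote the $k$th iterates minus their starred values, and put $\mathbf r_k=\mathbf X_{k+1}-G\mathbf w_k$. By (5), we have $\mathbf v_k=R\mathbf w_k$ and

$$
\mathbf w_{k+1}=(1-\rho)\mathbf w_k+\rho(2\mathbf X_{k+1}-\mathbf v_k)=\mathbf w_k+2\rho\,\mathbf r_k. \tag{12}
$$

Apply the identity $\|(1-\rho)p+\rho q\|^2=(1-\rho)\|p\|^2+\rho\|q\|^2-\rho(1-\rho)\|p-q\|^2$ to (12). Since $\|\mathbf v_k\|=\|\mathbf w_k\|$, we obtain

$$
\frac{\|\mathbf w_k\|^2-\|\mathbf w_{k+1}\|^2}{4\rho}
=(1-\rho)\|\mathbf r_k\|^2+\langle\mathbf X_{k+1},\mathbf v_k-\mathbf X_{k+1}\rangle. \tag{13}
$$

To bound the inner product, note that (4) and (7) give

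$$
\mathbf v_k-\mathbf X_{k+1}=\varepsilon\big[\mathbf g(\mathbf X^*+\mathbf X_{k+1})-\mathbf g(\mathbf X^*)+\mathbf e_k\big],
\qquad \|\mathbf e_k\|\le\ell\,\|\mathbf X_{k+1}-\mathbf X_k\|. \tag{14}
$$

For $k\ge1$, equation (12) gives $\mathbf X_{k+1}-\mathbf X_k=\mathbf r_k-(I-2\rho G)\mathbf r_{k-1}$, where $\|I-2\rho G\|\le1$. So (6) and the arithmetic-geometric mean inequality yield

$$
\begin{aligned}
\langle\mathbf X_{k+1},\mathbf v_k-\mathbf X_{k+1}\rangle
&\ge\varepsilon m\|\mathbf X_{k+1}\|^2-\varepsilon\ell\,\|\mathbf X_{k+1}\|\big(\|\mathbf r_k\|+\|\mathbf r_{k-1}\|\big)\\
&\ge\delta\,\|\mathbf X_{k+1}\|^2-\frac{1-\rho}{2}\big(\|\mathbf r_k\|^2+\|\mathbf r_{k-1}\|^2\big),
\end{aligned}
$$

where $\delta=\varepsilon m-\varepsilon^2\ell^2/(1-\rho)$ is positive by (8).

Define $E_k=\|\mathbf w_k\|^2+2\rho(1-\rho)\|\mathbf r_{k-1}\|^2$. Substituting the last bound into (13) gives

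$$
E_k-E_{k+1}\ge4\rho\delta\,\|\mathbf X_{k+1}\|^2,\qquad k\ge1.
$$

Since $E_k\ge0$, summing over $k$ shows that $\mathbf X_k\to0$. Then $\mathbf v_k\to0$ by (14) and the continuity of $\mathbf g$, and finally $\mathbf w_k=R\mathbf v_k\to0$. ∎
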